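# Confidence Bands for Pricing Kernels from Overlapping Returns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The historical density in an empirical pricing kernel (EPK) is commonly estimated from overlapping returns. We ask what overlap does to a uniform confidence band when a maturity spans many sampling periods and the history spans many maturities, $T$. For stationary, rapidly mixing returns with regular conditional densities, and over a range of bandwidths, the kernel density estimator converges uniformly at rate $\sqrt T$. If cumulated returns are asymptotically Brownian, its limit is distribution free: it is Durbin's limit for an empirical *distribution function* with estimated mean. Under the usual Gaussian approximation for the option-based numerator, we obtain the law of the maximal deviation of the EPK. The Gumbel band keeps its level if and only if an explicit index tends to zero, and its coverage tends to zero if the index diverges. A corrected critical value is valid whatever the index does. In the Brownian case with negligible option noise, no estimator admits a narrower valid band, and the critical values for testing power utility approach those of Lilliefors as the strike range widens. (*JEL*: C14, C22, G12)

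KEYWORDS: empirical pricing kernel, confidence band, overlapping returns, Durbin process, efficiency

---

An empirical pricing kernel divides a state price density (SPD), estimated from option prices, by a historical density (HD), estimated from past returns. The ratio often fails to decrease, see Jackwerth (2000), Aït-Sahalia and Lo (2000), the test of Beare and Schmidt (2016), and the survey of Cuesdeanu and Jackwerth (2018). To judge such shapes, Härdle, Okhrin, and Wang (2015), henceforth HOW, constructed a uniform confidence band with a Gumbel critical value.

That band accounts only for the error in the SPD. The SPD is a second derivative and converges slowly, while the HD is credited with the usual rate of a density estimator. The returns behind the HD overlap, but for a fixed maturity this dependence leaves the first-order theory unchanged, see Liu and Wu (2010). In applications, however, neighboring returns share nine of ten daily increments, or fifty-nine of sixty. What is the band when the overlap is treated as large?

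We show that the error of the HD is then of order $T^{-1/2}$, where $T$ counts maturities in the sample rather than days. Under a Brownian approximation, the *density* estimator fluctuates like the empirical *distribution function* of $T/2$ independent normal observations with estimated mean. This gives a distribution-free band for the HD and an explicit correction of the band for the EPK. It also shows that the uncorrected band can report a nonmonotone kernel in a risk-neutral market with probability tending to one. A matching lower bound shows that the extra error cannot be avoided by changing the estimator.

Several strands of earlier work are close. Overlap is well understood for moments and regressions, see Hansen and Hodrick (1980) and Richardson and Stock (1989). Castellana and Leadbetter (1986) found that a rough path observed continuously allows density estimation at the parametric rate. For continuously observed scalar diffusions, van der Vaart and van Zanten (2005) and Aeckerle-Willems and Strauch (2018) prove functional limit theorems, and the latter also prove efficiency. Overlapping returns fall outside that theory. They are sampled discretely, and even for Brownian prices they form the non-Markovian Slepian process, see Pitman and Tang (2015). For that process, limit theorems for a fixed test function go back to Breuer and Major (1983), see Donati-Martin and Rouault (2025).

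On the side of extremes, Liu and Wu (2010) show that long memory can replace the Gumbel limit of Bickel and Rosenblatt (1973) by a half-normal one. Gumbel laws with a Gaussian shift appear in Mittal and Ylvisaker (1975). In our problem the perturbation is a whole Gaussian process, and we also cover the critical case. To our knowledge, the identification of the Durbin limit, its optimality, and the resulting bands are new.

Section 1 studies the HD and Section 2 the EPK. Section 3 evaluates the formulas for typical sample sizes, and Section 4 concludes. Assumptions and proofs are collected in the Appendix.

## 1 ESTIMATION FROM OVERLAPPING RETURNS

Let $r_j$ be stationary one-period log returns, and let the option mature in $m$ periods. The returns over one maturity are
$$R_j=r_{j+1}+\dots+r_{j+m}.$$
The HD $p$ is their marginal density. With $N=mT$ such returns, a kernel $K$ and $K_b=K(\cdot/b)/b$, it is estimated by
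$$\hat p(x)=\frac1N\sum_{j=1}^N K_b(R_j-x).$$
All quantities, including the law of the returns, may depend on the number $n$ of observed options, and $m,T\to\infty$. We write $\Rightarrow$ for convergence in law, and $\phi,\Phi$ for the standard normal density and distribution function.

### 1.1 The Historical Density

Assumptions (A1)–(A3) require mixing on the time scale of a maturity, regular conditional densities, and convergence of the cumulated returns $r_1+\dots+r_{\lfloor mt\rfloor}$ to some process $X(t)$. They cover two schemes.

*Long maturities.* Here $r_j=\mu/m+u_j/\sqrt m$, and $X$ is a Brownian motion with drift. The $u_j$ may be i.i.d. and centered, with finite variance and a characteristic function of order $\omega^{-2}$ at infinity. They may also equal $v_j\eta_j$, where the $\eta_j$ are i.i.d. standard normal and independent of a stationary, geometrically mixing, square integrable volatility $v_j\ge c>0$.

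*Frequent sampling.* Here the $r_j$ are increments over steps $1/m$ of a fixed process $X=\sigma_0W+Y$. The Brownian motion $W$ is independent of $Y$, and $\sigma_0>0$. The process $Y$ is càdlàg, has stationary and geometrically mixing increments, and satisfies $\mathsf E\sup_{t\le1}Y(t)^2<\infty$. Jumps and stochastic volatility are allowed, and $X$ need not be Gaussian.

Assumption (A4) asks that $Tb^4\to0$ and $mb^{1+\gamma}\ge1$ for some $\gamma>0$. The second condition makes precise that the overlap is large.

**Theorem 1:** *Under (A1)–(A4), $\sqrt T(\hat p-p)\Rightarrow Z$ in $C_0(\mathbb R)$ with the supremum norm. The process $Z$ is centered Gaussian, and for continuous $f$ with compact support*
$$\operatorname{Var}\int fZ=2\int_0^\infty \operatorname{Cov}\big[f\{X(1)\},\,f\{X(u+1)-X(u)\}\big]\,du. \tag{1}$$

The limit involves neither $K$ nor $b$. The error $T^{-1/2}$ is of larger order than the $(Nb)^{-1/2}$ obtained by treating the $R_j$ as independent. It is of smaller order than the $(Tb)^{-1/2}$ obtained from nonoverlapping returns.

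### 1.2 A Distribution-Free Limit

Let $D$ be the continuous centered Gaussian process with
$$\operatorname{Cov}\{D(x),D(y)\}=\Phi(x\wedge y)-\Phi(x)\Phi(y)-\phi(x)\phi(y). \tag{2}$$
It is the limit of the empirical process of a normal sample with estimated mean, see Kac, Kiefer, and Wolfowitz (1955) and Durbin (1973). In terms of a Brownian bridge $B$,
$$D(x)=B\{\Phi(x)\}-\phi(x)\int B\{\Phi(y)\}\,dy. \tag{3}$$

**Theorem 2:** *Assume (A1)–(A4) with $X(t)=\mu t+\sigma W(t)$. Then*
$$\sigma\sqrt{T/2}\,(\hat p-p)(\mu+\sigma\,\cdot)\Rightarrow D\quad\text{in }C_0(\mathbb R).$$
*If $\hat\sigma$ is consistent and $c_\alpha$ is the $(1-\alpha)$-quantile of $\sup|D|$, the band $\hat p\pm c_\alpha\sqrt{2/T}/\hat\sigma$ covers $p$ on the whole line with probability tending to $1-\alpha$.*

The band covers the actual density of the $m$-period return, not its normal approximation. Only the critical value comes from the Brownian limit. Consistent estimators of $\mu$ and $\sigma$ are the median of $\hat p$ and its interquartile range divided by that of $\Phi$.

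## 2 CONFIDENCE BANDS FOR THE PRICING KERNEL

Let $E$ be a compact interval of log returns, $\|\cdot\|_E$ the supremum norm on it, and $q$ the SPD. The pricing kernel is $\mathcal K=q/p$ and the EPK is $\hat{\mathcal K}=\hat q/\hat p$. The local polynomial estimator $\hat q$ with bandwidth $h$ has standard deviation about $\varepsilon_n\sigma_q(x)$, where $\varepsilon_n=(nh^5)^{-1/2}$.

We take as given, in (A5), the Gaussian approximation of $\hat q$ on which HOW and Claeskens and Van Keilegom (2003) base their bands. It supplies $a_n=\{2\log(1/h)\}^{1/2}$, a centering constant $d_n\sim a_n$, and the probability measure $\nu$ on $E$ that is uniform in the strike. Define
$$\mathcal B(z)=\hat{\mathcal K}\pm\frac{\varepsilon_n\hat\sigma_q}{\hat p}\Big(d_n+\frac z{a_n}\Big),\qquad
M_n=a_n\bigg(\Big\|\frac{\hat p\,(\hat{\mathcal K}-\mathcal K)}{\varepsilon_n\hat\sigma_q}\Big\|_E-d_n\bigg).$$
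The band $\mathcal B(z)$ covers $\mathcal K$ exactly when $M_n\le z$. Let $G$ have distribution function $\exp(-2e^{-z})$ and $(1-\alpha)$-quantile $z_\alpha$. The Gumbel band of HOW is $\mathcal B(z_\alpha)$.

Its behavior is governed by the index
$$\lambda_n=\frac{a_n}{\varepsilon_n\sqrt T}=\Big\{\frac{2nh^5\log(1/h)}{T}\Big\}^{1/2}.$$
Let $\mathcal K_\infty$ be the limit of $\mathcal K$ under (A6), and put
$$V=\mathcal K_\infty Z/\sigma_q,\qquad \ell(v)=\log\int_E\cosh v\,d\nu .$$

**Theorem 3:** *Assume (A1)–(A6) and $\lambda_n\to\lambda\in[0,\infty]$.*

*(i) If $\lambda<\infty$, then $M_n\Rightarrow G+\ell(\lambda V)$ with $G$ independent of $V$. The coverage probability of $\mathcal B(z_\alpha)$ tends to*
$$\mathsf E\Big[(1-\alpha)^{\int_E\cosh(\lambda V)\,d\nu}\Big]. \tag{4}$$

*(ii) If $\lambda=\infty$, then $M_n/\lambda_n\Rightarrow\|V\|_E$, and the coverage probability of $\mathcal B(z_\alpha)$ tends to zero.*

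Expression (4) equals $1-\alpha$ at $\lambda=0$ and decreases strictly in $\lambda$. Passing to subsequences, we see that under (A1)–(A6) the Gumbel band has its nominal level if and only if $\lambda_n\to0$.

For example, take $n\asymp N$, $b=N^{-1/5}$ and $h=n^{-\delta}$ with $1/9<\delta<1/5$. Then (A4) holds once $m\ge N^{1/5+c}$ for some $c>0$, and the band breaks down at $m\asymp N^{5\delta}/\log N$. For $\delta$ near $1/9$ this is roughly $N^{5/9}$. Adding options makes matters worse, because it narrows the band and leaves the error of $\hat p$ unchanged.

The failure carries over to the inspection of shapes.

**Corollary 1:** *Assume (A1)–(A6) with $X(t)=\mu t+\sigma W(t)$ and $\lambda_n\to\infty$. Suppose that $\sqrt T(\mathcal K-1)$ converges uniformly on $E$ to a continuously differentiable function. Then, with probability tending to one, $\mathcal B(z_\alpha)$ contains no nonincreasing function.*

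The condition on $\mathcal K$ holds under risk neutrality. It also holds under power utility with risk aversion $c/\sqrt T$, which corresponds to a bounded Sharpe ratio over the whole sample.

### 2.1 Corrected and Bootstrap Bands

We simulate a copy $Z^*$ of $Z$ in one of two ways.

(a) If $X(t)=\mu t+\sigma W(t)$, put $Z^*(x)=\sqrt2\,\hat\sigma^{-1}D\{(x-\hat\mu)/\hat\sigma\}$, with consistent $\hat\mu,\hat\sigma$ and $D$ independent of the data.

(b) In general, write $T=JL$ with $J,L\to\infty$. Let $\hat p_i$ be the estimator computed from the $i$th block of $mL$ consecutive $R_j$. With independent standard normal $e_i$, put $Z^*=\sqrt{L/J}\sum_{i=1}^Je_i(\hat p_i-\hat p)$. This is a multiplier version of the subseries method of Carlstein (1986).

Set $V^*=\hat{\mathcal K}Z^*/\hat\sigma_q$. Writing $\mathsf E^*$ for expectation given the data, let $z^*_\alpha$ solve
$$\mathsf E^*\exp\Big\{-2e^{-z}\int_E\cosh(\lambda_nV^*)\,d\nu\Big\}=1-\alpha .$$

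**Theorem 4:** *Under (A1)–(A6), with $Z^*$ as in (a) or (b), the coverage probability of $\mathcal B(z^*_\alpha)$ tends to $1-\alpha$. No condition on $\lambda_n$ is needed.*

In particular, rejecting monotonicity when $\mathcal B(z_\alpha^*)$ contains no nonincreasing function gives a test of asymptotic level at most $\alpha$.

### 2.2 The Narrowest Band

Could another estimator of the HD avoid the process $Z$? HOW suggest simulating independent paths, for instance. Uncertainty about the drift already prevents a rate faster than $T^{-1/2}$, as in Merton (1980). The next theorem shows that the whole process $D$, with its constant, is unavoidable unless more is assumed about the dynamics.

Let $\mathcal M$ be the class of return arrays that satisfy (A1)–(A3) with $X$ a standard Brownian motion. Fix positive continuous functions $q$ and $w$ on $E$, and set
$$\Pi(w)=\mathrm P\big(\sqrt2\,q|D|/\phi^2\le w\text{ on }E\big).$$

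**Theorem 5:** *(i) Assume (A4), (A5) and $\lambda_n/a_n^2\to\infty$. For every array in $\mathcal M$,*
$$\mathrm P\big(\sqrt T|\hat{\mathcal K}-\mathcal K|\le w\text{ on }E\big)\to\Pi(w).$$

*(ii) Let $\tilde{\mathcal K}$ be any estimator based on $r_1,\dots,r_{N+m}$, on $q$ itself, and on further data independent of the returns whose law is the same throughout $\mathcal M$. Then*
$$\inf_{\mathcal M}\ \limsup_{n\to\infty}\ \mathrm P\big(\sqrt T|\tilde{\mathcal K}-\mathcal K|\le w\text{ on }E\big)\le\Pi(w).$$

The condition $\lambda_n/a_n^2\to\infty$ says that option noise is uniformly negligible. In that regime, if any band $\tilde{\mathcal K}\pm w/\sqrt T$ is valid throughout $\mathcal M$, so is $\hat{\mathcal K}\pm w/\sqrt T$. This holds for every width profile $w$.

### 2.3 Testing Power Utility

Under power utility $\log\mathcal K$ is affine in the log return, and HOW fit this model by regression. Let $\hat e$ be the residual from the least squares projection of $\log\hat{\mathcal K}$ on $(1,x)$ over $E$, with weight $\hat p$.

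**Corollary 2:** *Assume (A1)–(A6) with $X$ a standard Brownian motion and $\lambda_n/a_n^2\to\infty$. If $\log\mathcal K$ is affine on $E$, then*
$$\sqrt{T/2}\,\|\hat p\,\hat e\|_E\Rightarrow\|D-\phi\,P_E(D/\phi)\|_E,$$
*where $P_E$ is the projection on $(1,x)$ in $L^2(E,\phi\,dx)$. As $E\uparrow\mathbb R$, this law converges to the asymptotic null law of the normality statistic of Lilliefors (1967).*

Estimating risk aversion in the kernel thus plays the role of estimating the variance in a Kolmogorov–Smirnov test.

## 3 A NUMERICAL ILLUSTRATION

In the Brownian case, Theorem 2 gives the relative standard error that the HD contributes to the EPK at $x$ standard deviations from the center:
$$\Big[\frac2T\Big\{\frac{\Phi(x)\{1-\Phi(x)\}}{\phi(x)^2}-1\Big\}\Big]^{1/2}.$$
At the center this is $\sqrt{(\pi-2)/T}$. Table 1 evaluates it for the window of 500 returns used by HOW.

**Table 1** Asymptotic relative standard error due to the HD, $N=500$

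| Maturity | $T$ | $x=0$ | $x=\pm1$ | $x=\pm2$ |
|---|---|---|---|---|
| 10 trading days | 50 | 0.15 | 0.23 | 0.51 |
| 60 trading days | 8.3 | 0.37 | 0.55 | 1.26 |

These are values of the limit formula, not simulation results. They ignore smoothing at a finite bandwidth, and the second row is only a rough guide because $T$ is small.

## 4 CONCLUSIONS

Under large overlap, the historical density contributes a Gaussian process of size $T^{-1/2}$ to the EPK. We have determined when this invalidates the Gumbel band and how to restore its level. For asymptotically Brownian returns, the process is that of Durbin and cannot be reduced by another estimator.

The theory concerns the marginal HD, which is what the kernel estimator estimates. It does not address the difference between this density and the one conditional on investors' information. It also leaves aside bounded $T$ and small overlap, where (A4) fails.

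## 5 APPENDIX

**Assumptions:**

Constants $C$ do not depend on $n$. Put $\mathcal F_j=\sigma(r_i:i\le j)$ and $X_n(t)=r_1+\dots+r_{\lfloor mt\rfloor}$.

(A1) The sequence $(r_j)_{j\in\mathbb Z}$ is strictly stationary. For every $\kappa>0$ and $k\ge1$, its strong mixing coefficient at lag $km$ is at most $C_\kappa k^{-\kappa}$. Moreover, $\mathsf E\sup_{t\le1}X_n(t)^2\le C$.

(A2) For $1\le k\le m$, the law of $r_1+\dots+r_k$ given $\mathcal F_0$ has a density $\pi_k$ satisfying, almost surely,
$$\pi_k\le C(m/k)^{1/2},\qquad |\pi_k(x)-\pi_k(y)|\le C(m/k)^{3/4}|x-y|^{1/2}.$$
Moreover, $|p''|\le C$.

(A3) The finite-dimensional distributions of $X_n$ converge to those of a process $X$.

(A4) $K$ is a symmetric Lipschitz density supported on $[-1,1]$. We have $Tb^4\to0$ and $mb^{1+\gamma}\ge1$ for some fixed $\gamma\in(0,1/2]$.

(A5) The estimator $\hat q$ is independent of the returns, $h\to0$, and $\varepsilon_na_n\to0$. The function $\sigma_q$ is continuous and positive, and $\|\hat\sigma_q/\sigma_q-1\|_E=o_p(a_n^{-2})$. On a suitable probability space, $\xi_n=(\hat q-q)/(\varepsilon_n\sigma_q)$ satisfies
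$$\sup_{x\in E}|\xi_n(x)-\xi\{\chi(x)/h\}|=o_p(1/a_n).$$
Here $\chi$ is the fixed, continuous, strictly increasing map from returns to strikes. The process $\xi$ is centered stationary Gaussian, with compactly supported covariance $1-\Lambda t^2/2+o(t^2)$, $\Lambda>0$. We set $d\nu=d\chi/|\chi(E)|$ and $d_n=a_n+a_n^{-1}\log\{|\chi(E)|\sqrt\Lambda/(2\pi)\}$.

(A6) On $E$, $q$ is continuous and converges uniformly to a positive function $q_\infty$. The density $p_\infty$ of $X(1)$ is positive on $E$, and $Z$ is not almost surely zero on $E$.

By (A2), (A3) and the Arzelà–Ascoli theorem, $p\to p_\infty$ locally uniformly. Hence $\mathcal K\to\mathcal K_\infty=q_\infty/p_\infty$ uniformly on $E$. The last sentence of (A6) is automatic in the Brownian case.

Assumption (A2) holds for $m\ge2$ if, given some $\sigma$-field $\mathcal G$, the $r_j$ are independent and
$$|\mathsf E(e^{i\omega r_j}\mid\mathcal G)|\le(1+c\omega^2/m)^{-1}\quad\text{for a fixed }c>0. \tag{5}$$
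Indeed, the conditional characteristic function of a sum of $k$ returns is then bounded by $(1+ck\omega^2/m)^{-1}$. Integrating this bound against $1$ and $|\omega|^{1/2}$ gives the two bounds on $\pi_k$. For $k=m$ we also have the bound $(1+c\omega^2/2)^{-2}$, which controls $p''$.

The examples of Section 1.1 satisfy (5), with $\mathcal G$ trivial, generated by $(v_j)$, or generated by $Y$. In the first two, the moment bound in (A1) follows from Doob's inequality, and (A3) from the central limit theorem or the ergodic theorem.

We use three standard facts. Here $\|\cdot\|_k$ is the $L^k$ norm.

(F1) If $(Q_j,\mathcal G_j)_{j=0}^m$ is a martingale with $\mathsf E\{(Q_m-Q_{j-1})^2\mid\mathcal G_j\}\le v^2$ for all $j\ge1$, then $\|Q_m-Q_0\|_k\le C_kv$. This is the John–Nirenberg inequality, see Garsia (1973, Chapter III). Its use for additive functionals is a known device, see Lê (2022).

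(F2) Let $2<k<k'$. For a centered stationary sequence $(\zeta_t)$ whose strong mixing coefficients decay faster than every power, $\|\sum_{t\le L}\zeta_t\|_k\le C\sqrt L\,\|\zeta_1\|_{k'}$. The constant depends only on $k$, $k'$ and the mixing bounds (Shao and Yu 1996, Theorem 4.1).

(F3) The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function (Davydov, Lifshits, and Smorodina 1998, Section 11).

### 5.1 Proof of Theorem 1

Write $g_x=K_b(\cdot-x)$ and $A(g)=m^{-1}\sum_{j=1}^mg(R_j)$. Although $g_x$ has height of order $1/b$, its average over one maturity has bounded moments.

**Lemma 1:** *Under (A1), (A2) and (A4), for all $k\ge1$ and $|x-y|\le1$,*
$$\|A(g_x)\|_k\le C_k,\qquad \|A(g_x-g_y)\|_k\le C_k|x-y|^{\gamma/2}.$$

*Proof.* Let $g$ be $g_x$ or $g_x-g_y$, so that $\int|g|\le2$. Put $\mathcal G_j=\mathcal F_{m+j}$, $\zeta_i=g(R_i)/m$ and $S_j=\sum_{i=j+1}^m\zeta_i$.

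For $0\le j<i\le m$, the return $R_i$ is the sum of a $\mathcal G_j$-measurable term and $r_{m+j+1}+\dots+r_{m+i}$. Its conditional density given $\mathcal G_j$ therefore obeys the bounds of (A2) with $k=i-j$. The averages over $k\le m$ of $(m/k)^{1/2}$ and $(m/k)^{3/4}$ are bounded, so
$$\sum_{i>j}\mathsf E(|\zeta_i|\mid\mathcal G_j)\le C,\qquad |\mathsf E(S_j\mid\mathcal G_j)|\le\beta .$$
Here $\beta=C$ for $g=g_x$, and $\beta=C|x-y|^{1/2}$ for $g=g_x-g_y$.

Now expand $S_j^2=\sum_{i>j}(\zeta_i^2+2\zeta_iS_i)$ and condition each $S_i$ on $\mathcal G_i$. This gives
$$\mathsf E(S_j^2\mid\mathcal G_j)\le C(\|g\|_\infty/m+\beta).$$
By (A4), $\|g_x\|_\infty/m\le C$ and
$$\frac{\|g_x-g_y\|_\infty}m\le\frac C{mb}\min\Big(1,\frac{|x-y|}b\Big)\le\frac{C|x-y|^\gamma}{mb^{1+\gamma}}\le C|x-y|^\gamma .$$
Let $v=1$ in the first case and $v=|x-y|^{\gamma/2}$ in the second. We have shown that $|\zeta_j|\le Cv$ and $\mathsf E(S_j^2\mid\mathcal G_j)\le Cv^2$.

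The martingale $Q_j=\mathsf E(S_0\mid\mathcal G_j)$ has $Q_m=A(g)$ and $|Q_0|\le Cv$. It also satisfies
$$Q_m-Q_{j-1}=\zeta_j+S_j-\mathsf E(S_{j-1}\mid\mathcal G_{j-1}).$$
Hence (F1) applies with $Cv$ and proves the lemma. ■

*Tightness.* The bias satisfies $\sqrt T\sup|\mathsf E\hat p-p|\le C\sqrt Tb^2\to0$. It remains to study
$$Z_n(x)=\sqrt T\{\hat p(x)-\mathsf E\hat p(x)\}=T^{-1/2}\sum_{t=1}^T\{A_t(g_x)-\mathsf EA(g_x)\},$$
where $A_t$ is $A$ shifted by $(t-1)m$ periods. Each $A_t$ involves two maturities, so by (A1) the sequence $(A_t)$ mixes faster than every power, uniformly in $n$.

Let $z\in\mathbb Z$ and $x,y\in[z,z+1]$. For $b\le1$, both $A(g_x)$ and $A(g_y)$ vanish unless $\max_{j\le m}|R_j|\ge|z|-2$. By (A1), this event has probability at most $C(1+|z|)^{-2}$. Hölder's inequality and Lemma 1 with exponent $20k$ give
$$\|A(g_x-g_y)\|_{5k/4}^k\le C(1+|z|)^{-3/2}|x-y|^{k\gamma/2},$$
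and the same bound without the last factor for $A(g_x)$. By (F2), for $k>2$,
$$\begin{aligned}\mathsf E|Z_n(x)|^k&\le C(1+|z|)^{-3/2},\\ \mathsf E|Z_n(x)-Z_n(y)|^k&\le C(1+|z|)^{-3/2}|x-y|^{k\gamma/2}.\end{aligned}\tag{6}$$
Take $k>2/\gamma$. Kolmogorov's criterion bounds the $k$th moment of a Hölder norm of $Z_n$ on $[z,z+1]$ by $C(1+|z|)^{-3/2}$. These bounds are summable in $z$, so $(Z_n)$ is tight in $C_0(\mathbb R)$.

*Identification of the limit.* Let $f$ be continuous with compact support. Then $f_b=f*K_b\to f$ uniformly, and $\int fZ_n$ is the normalized sum of the bounded variables $A_t(f_b)-\mathsf EA(f_b)$. With $c_n(k)=\operatorname{Cov}\{f_b(R_0),f_b(R_k)\}$,
$$\operatorname{Var}\int fZ_n=\frac1m\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)c_n(k). \tag{7}$$
By (A1), $|c_n(k)|\le C(1+|k|/m)^{-2}$. By (A3), $c_n(\lfloor mu\rfloor)$ tends to the integrand in (1). Dominated convergence shows that (7) tends to (1). The same holds with $T$ replaced by any sequence tending to infinity.

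Split the sum into blocks of length $\lfloor T^{1/2}\rfloor$ separated by gaps of length $\lfloor T^{1/4}\rfloor$. The gaps and the remainder contribute variance $O(T^{-1/4})$. By mixing, the joint characteristic function of the blocks factorizes up to $o(1)$. Lyapunov's condition follows from (F2) with $k=4$. Thus $\int fZ_n$ is asymptotically normal with variance (1). These functionals determine a law on $C_0(\mathbb R)$, which completes the proof. ■

### 5.2 Proof of Theorem 2

After an affine change of variable we may take $\mu=0$ and $\sigma=1$. Then $X(1)$ and $X(u+1)-X(u)$ are standard bivariate normal with correlation $(1-u)_+$. Let $\phi(x,y;s)$ and $\Phi(x,y;s)$ denote the bivariate normal density and distribution function with correlation $s$. By (1),
$$\operatorname{Cov}\{Z(x),Z(y)\}=2\int_0^1\{\phi(x,y;s)-\phi(x)\phi(y)\}\,ds. \tag{8}$$
The identity $\partial_s\Phi(x,y;s)=\phi(x,y;s)$ of Plackett (1954) gives
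$$\int_0^1\phi(x,y;s)\,ds=\Phi(x\wedge y)-\Phi(x)\Phi(y).$$
So (8) is twice (2). The coverage statement follows from (F3). ■

### 5.3 Proof of Theorem 3 and Corollary 1

For a partition of $E$ into nondegenerate intervals $I_l$ and real numbers $z_l^\pm$, (A5) implies
$$\mathrm P\Big\{a_n\big(\sup_{I_l}(\pm\xi_n)-d_n\big)\le z_l^\pm\text{ for all }l,\pm\Big\}\to\exp\Big\{-\sum_l\nu(I_l)\big(e^{-z_l^+}+e^{-z_l^-}\big)\Big\}. \tag{9}$$
To see this, replace $\xi_n$ by $\xi(\chi/h)$ and delete strike intervals of length $O(h)$ around the boundary points. This changes the probability by $o(1)$ and makes the pieces independent. On each piece apply the following result of Leadbetter, Lindgren, and Rootzén (1983, Section 11.1). If $t\to\infty$ and $t\sqrt\Lambda\,e^{-u_\pm^2/2}/(2\pi)\to\tau_\pm$, then $\mathrm P(-u_-\le\xi\le u_+\text{ on }[0,t])\to e^{-\tau_+-\tau_-}$.

We work on the event that $\hat p>0$ on $E$, whose probability tends to one. There we have the exact identity
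$$\hat p\,(\hat{\mathcal K}-\mathcal K)=(\hat q-q)-\mathcal K(\hat p-p). \tag{10}$$
Put $V_n=\mathcal K\sqrt T(\hat p-p)/\sigma_q$. It is independent of $\xi_n$, and $V_n\Rightarrow V$ by Theorem 1. Define
$$\mathcal T_n(v)=a_n(\|\xi_n-v/a_n\|_E-d_n).$$
By (10) and the rate assumed for $\hat\sigma_q$,
$$M_n=\mathcal T_n(\lambda_nV_n)+o_p(1+\lambda_n).$$
By independence and Skorokhod's representation, it suffices to study $\mathcal T_n(\lambda_nv_n)$ for deterministic $v_n$ converging uniformly to a continuous $v$.

(i) For a step function $v$, (9) with $z_l^\pm=z\pm v|_{I_l}$ gives
$$\mathrm P\{\mathcal T_n(v)\le z\}\to\exp\Big(-2e^{-z}\int_E\cosh v\,d\nu\Big).$$
That is, $\mathcal T_n(v)\Rightarrow G+\ell(v)$. Both $\mathcal T_n$ and $\ell$ are 1-Lipschitz in the supremum norm. Approximating a continuous $v$ by step functions therefore gives $\mathcal T_n(\lambda_nv_n)\Rightarrow G+\ell(\lambda v)$. Evaluating the limit distribution function at $z_\alpha$ yields (4).

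(ii) We have $\mathcal T_n(\lambda_nv_n)\le\mathcal T_n(0)+\lambda_n\|v_n\|_E$, and $\mathcal T_n(0)=O_p(1)$. Given $\delta>0$, choose an interval $I$ on which $v$ or $-v$ is at least $\|v\|_E-\delta$. Then
$$\mathcal T_n(\lambda_nv_n)\ge\min_\pm a_n\big\{\sup_I(\pm\xi_n)-d_n\big\}+\lambda_n\{\|v\|_E-\delta-o(1)\}.$$
The first term is $O_p(1)$ by (9). Hence $M_n/\lambda_n\Rightarrow\|V\|_E$. This limit is almost surely positive by (A6) and (F3), so the coverage tends to zero. ■

For Corollary 1, let $g$ be the limit of $\sqrt T(\mathcal K-1)$. Then
$$Y_n=\sqrt T(\mathcal K-1)-\mathcal K\sqrt T(\hat p-p)/\hat p\ \Rightarrow\ Y=g-Z/p_\infty .$$
Let $\mathcal K^-$ and $\mathcal K^+$ be the lower and upper edges of $\mathcal B(z_\alpha)$. By (10), uniformly on $E$,
$$\sqrt T(\mathcal K^\mp-1)=Y_n+\frac{\sigma_q}{\lambda_n\hat p}\big\{a_n(\xi_n\mp d_n)+O_p(1)\big\}.$$
For any fixed interval $I$, (9) and $\lambda_n\to\infty$ therefore give
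$$\sup_I\sqrt T(\mathcal K^--1)\ge\inf_IY_n-o_p(1),\qquad \inf_I\sqrt T(\mathcal K^+-1)\le\sup_IY_n+o_p(1).$$

By (3), $Y$ has infinite variation almost surely, so it is not monotone. There are thus closed intervals $I$ to the left of $I'$, with rational endpoints, such that $\sup_IY<\inf_{I'}Y$. With probability arbitrarily close to one, such a pair can be found in a fixed finite family, with a gap exceeding a fixed $c>0$. This event is open in $C(E)$, so its probability under $Y_n$ is asymptotically at least as large. On it, apart from a set of vanishing probability, the lower edge at some point of $I'$ exceeds the upper edge at some point of $I$. No nonincreasing function then lies in the band. ■

### 5.4 Proof of Theorem 4

We first show that the conditional law of $Z^*$ on $C(E)$ converges weakly, in probability, to that of $Z$. For (a) this follows from Theorem 2 and the continuity of $D$.

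For (b), put $U_i=\sqrt L(\hat p_i-\mathsf E\hat p)$, so that $Z^*=J^{-1/2}\sum_ie_i(U_i-\bar U)$. Each $U_i$ is a copy of $Z_n$ with $L$ in place of $T$, and satisfies (6). Conditional normality and Jensen's inequality give
$$\mathsf E|Z^*(x)-Z^*(y)|^k\le C\,\mathsf E\Big[\frac1J\sum_i\{U_i(x)-U_i(y)\}^2\Big]^{k/2}\le C|x-y|^{k\gamma/2},$$
and likewise $\mathsf E|Z^*(x)|^k\le C$. So $Z^*$ is tight.

Given the data, $\int fZ^*$ is centered normal, and its variance is the empirical variance of the variables $\int fU_i$. These are centered, mix uniformly fast, and have bounded eighth moments. By (7) their variance tends to (1). Their empirical variance therefore tends to (1) in probability. Together with tightness, this proves the claim.

Since $\varepsilon_na_n\to0$, (10) shows that $\hat{\mathcal K}$ is uniformly consistent. The conditional law of $V^*$ thus converges to that of $V$.

It suffices to consider subsequences along which $\lambda_n\to\lambda\in[0,\infty]$. By construction, $z_\alpha^*$ is the conditional $(1-\alpha)$-quantile of $G+\ell(\lambda_nV^*)$. If $\lambda<\infty$, this variable and $M_n$ have the same continuous limit law. If $\lambda=\infty$, note that the 1-Lipschitz maps $v\mapsto\ell(\lambda_nv)/\lambda_n$ converge pointwise to $\|v\|_E$, because $\nu$ has full support. After division by $\lambda_n$, both variables then have the limit law of $\|V\|_E$, which is continuous by (F3). In either case $\mathrm P(M_n\le z_\alpha^*)\to1-\alpha$. ■

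### 5.5 Proof of Theorem 5

(i) The term $\hat q-q$ in (10) is $O_p(\varepsilon_na_n)$ uniformly on $E$, and $\sqrt T\varepsilon_na_n=a_n^2/\lambda_n\to0$. By Theorem 2,
$$\sqrt T(\hat{\mathcal K}-\mathcal K)\Rightarrow-\sqrt2\,qD/\phi^2, \tag{11}$$
and (F3) gives the claim.

(ii) We perturb a Gaussian random walk by a small drift that depends on the last maturity.

*The submodel.* Fix $\rho\in(0,1)$ and distinct points $x_1,\dots,x_d\in E$. Let $F=(F_1,\dots,F_d)^\top$, where $F_l(s)$ is the $N(\sqrt\rho\,s,1-\rho)$ density evaluated at $x_l$. With $\eta$ standard normal, define
$$\Psi_k(s)=\mathsf EF'\big(s+\sqrt{1-k/m}\,\eta\big),\qquad H_j=\frac1m\sum_{k=0}^{m-1}\Psi_k(u_{j-1}+\dots+u_{j-k}).$$
The vectors $H_j$ are bounded uniformly in $n$. For $\theta\in\mathbb R^d$ and independent standard normal $\eta_j,\eta_j'$, let
$$u_j=\frac{\eta_j}{\sqrt m}+\frac{\theta^\top H_j}{m\sqrt T},\qquad r_j=\sqrt\rho\,u_j+\sqrt{\frac{1-\rho}m}\,\eta_j' .$$

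Given any past, the law of the next $m$ values of $u$ has Kullback–Leibler divergence $O(1/T)$ from the i.i.d. $N(0,1/m)$ law. By Pinsker's inequality, it is within $O(T^{-1/2})$ of that law in total variation. For large $n$, the Markov chain formed by the last $m$ values therefore contracts total variation by a factor of at least two every $m$ steps. It has a unique stationary version, which we use, with mixing coefficient at most $2^{-k}$ at lag $km$.

The drift accumulates to $O(T^{-1/2})$ over a maturity. This gives the moment bound in (A1), and (A3) with $X$ a standard Brownian motion. Condition (5) holds with $\mathcal G=\sigma(u_j:j\in\mathbb Z)$. Hence the array belongs to $\mathcal M$, also when $\theta$ varies with $n$ in a finite set.

*The derivative of the target.* With $U=u_1+\dots+u_m$, we have $p_\theta(x_l)=\mathsf E_\theta F_l(U)$. Given the past up to time $-m$, the likelihood ratio of $u_{1-m},\dots,u_m$ with respect to $\theta=0$ is
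$$\exp\Big\{T^{-1/2}\sum_j\theta^\top H_ju_j-\frac1{2mT}\sum_j(\theta^\top H_j)^2\Big\}.$$
Under $\theta=0$ the first sum is a sub-Gaussian martingale with bounded conditional variance. The ratio therefore equals $1+T^{-1/2}\sum_j\theta^\top H_ju_j$ up to $O(1/T)$ in $L^1$, uniformly in the past.

Under $\theta=0$, the terms with $j\le0$ are centered and independent of $U$. For $j\ge1$, the vector $H_j$ involves only $u_{2-m},\dots,u_{j-1}$. Gaussian integration by parts in $u_j$ gives
$$\mathsf E_0\{F(U)u_jH_j^\top\}=m^{-1}\mathsf E_0\{\Psi_{j-1}(u_1+\dots+u_{j-1})H_j^\top\}.$$
Summing over $j=1,\dots,m$ and using stationarity, we obtain
$$\sqrt T\{\mathsf E_\theta F(U)-\mathsf E_0F(U)\}=\Sigma_m\theta+O(T^{-1/2}),\qquad \Sigma_m=\mathsf E_0H_0H_0^\top. \tag{12}$$

*The information.* Let $c(s)=\operatorname{Cov}\{F(\eta),F(\tilde\eta)\}$ for standard normal $\eta,\tilde\eta$ with correlation $s$. Then $c(0)=0$ and $c'(s)=\mathsf EF'(\eta)F'(\tilde\eta)^\top$. Under $\theta=0$ the summands of $H_0$ form a martingale in $k$, and the $k$th has second moment matrix $c'(k/m)$. Consequently,
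$$\Sigma_m=\frac1{m^2}\sum_{k,k'=0}^{m-1}c'\Big(\frac{k\wedge k'}m\Big)\ \to\ 2\int_0^1(1-s)c'(s)\,ds=2\int_0^1c(s)\,ds=:\Sigma .$$
The matrix $\Sigma$ is positive definite, since no nontrivial combination of the $F_l$ is constant. Its entries are
$$\Sigma_{ll'}=2\int_0^1\{\phi(x_l,x_{l'};\rho s)-\phi(x_l)\phi(x_{l'})\}\,ds .$$
By (8), they tend to $2\operatorname{Cov}\{D(x_l),D(x_{l'})\}$ as $\rho\uparrow1$.

*The bound.* Reveal $u_1,\dots,u_{N+m}$ to the statistician, which can only help. The $\eta_j'$ and the further data carry no information about $\theta$. The likelihood ratio of the first $m$ values tends to one in probability, by the total variation bound. The log likelihood ratio of the remaining $N$ values is
$$\theta^\top T^{-1/2}\sum_jH_ju_j-\frac12\,\theta^\top\Big(\frac1N\sum_jH_jH_j^\top\Big)\theta .$$
Under $\theta=0$ the $H_j$ are bounded and $m$-dependent, so the average tends to $\Sigma$ in probability. The martingale central limit theorem gives local asymptotic normality with information $\Sigma$. By (12), the target $\{\mathcal K(x_l)\}_{l\le d}$ has local derivative $-\Omega\Sigma$, where $\Omega=\operatorname{diag}\{q(x_l)/\phi(x_l)^2\}$.

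We now use the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5). For information $\Sigma$ and derivative $A$, it bounds the supremum over finite sets of $\theta$ of the lower limit of the maximal risk from below by the risk of $N(0,A\Sigma^{-1}A^\top)$, for every subconvex loss. Take as loss the indicator of the complement of the box $\mathcal R=\prod_l[-w(x_l),w(x_l)]$, and choose a worst $\theta$ in the finite set for each $n$. It follows that the infimum in (ii) is at most
$$\mathrm P\{N(0,\Omega\Sigma\Omega)\in\mathcal R\}.$$
Let $\rho\uparrow1$, using that $\mathcal R$ is closed. Then let the points $x_l$ exhaust a dense subset of $E$. By continuity of $D$ and $w$, the bound becomes $\Pi(w)$. ■

### 5.6 Proof of Corollary 2

The argument for (11) gives $\sqrt{T/2}\,(\log\hat{\mathcal K}-\log\mathcal K)\Rightarrow-D/\phi$. The projection removes the affine function $\log\mathcal K$, and its weight converges uniformly to $\phi$. This proves the first claim.

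Since $\operatorname{Var}D\le\Phi(1-\Phi)$, the integral $\int(1+|y|)|D(y)|\,dy$ has finite mean. Put $\zeta=\int yD(y)\,dy$. Integrating (8) against $1$ and $y$ shows that
$$\int D=0,\qquad \operatorname{Cov}\{D(x),\zeta\}=\tfrac12x\phi(x),\qquad \operatorname{Var}\zeta=\tfrac12 .$$
As $E\uparrow\mathbb R$, the coefficients of $P_E(D/\phi)$ therefore tend to $(0,\zeta)$ almost surely. The limit statistic then tends to $\sup_x|D(x)-x\phi(x)\zeta|$. The process inside the supremum has covariance
$$\Phi(x\wedge y)-\Phi(x)\Phi(y)-\phi(x)\phi(y)-\tfrac12xy\,\phi(x)\phi(y).$$
This is the covariance of the limiting empirical process of a normal sample with estimated mean and variance (Kac, Kiefer, and Wolfowitz 1955). ■
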